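# A short proof of asymptotic coverage for confidence bands with merged data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Saegusa's simulation-based confidence band for a distribution function. The data come from finitely many overlapping sources, each sampled without replacement with a positive limiting sampling fraction. We give a short proof that the band has asymptotically correct coverage under the original continuity condition, together with the limit theorems on which this result rests. The argument compares both the estimator and the simulated Gaussian process with a time-changed Brownian motion by Jensen's inequality. It needs no chaining, no bootstrap theory, and no Glivenko–Cantelli or Donsker theorem. A truncation defines the band when the estimated covariance is not positive semidefinite. We also verify that the continuity condition holds for every nondegenerate distribution.

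**Key words:** Brownian motion, confidence band, data integration, sampling without replacement.

## 1. Introduction

We study a confidence band for the distribution function $F$ of a real random variable $X$, based on data merged from overlapping sources. SAEGUSA (2020) centered the band at a weighted empirical distribution function and calibrated its width by simulating a Gaussian process with estimated covariance. The main theorem of that paper states that, under a continuity condition, the coverage tends to the nominal level. Our purpose is to prove this theorem from first principles.

The following sampling scheme is assumed in every result below.

- The first-stage sample $(X_i,V_i)$, $i=1,\dots,N$, consists of independent and identically distributed (i.i.d.) copies of $(X,V)$. The function $F$ need not be continuous.
- The range of $V$ is covered by a fixed number of possibly overlapping measurable sets $\mathscr V_1,\dots,\mathscr V_J$, with $\nu_j=P(V\in\mathscr V_j)>0$. Unit $i$ belongs to source $j$ if $I_{ij}=I\{V_i\in\mathscr V_j\}$ equals one. Source $j$ has size $N_j=\sum_i I_{ij}$.
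- The subsample sizes $n_j\le N_j$ may be random and may depend on the first-stage sample. They satisfy $\pi_j=n_j/N_j\to_P p_j$ for constants $p_j\in(0,1]$.
- Given the first-stage sample and these sizes, a simple random sample of $n_j$ units is drawn without replacement from source $j$, independently over $j$. The value of $X$ and the source memberships are recorded for selected units. Repeated selections of a unit are not identified.

The proof in SAEGUSA (2020) has three substantial inputs. The limit of the estimator comes from the uniform limit theorems of SAEGUSA (2019), which adapt the exchangeable bootstrap theory of PRÆSTGAARD and WELLNER (1993). Consistency of the covariance estimator uses a theorem of SAEGUSA and WELLNER (2013). Tightness of the simulated process uses covering numbers and the chaining bound for sub-Gaussian processes (GINÉ and NICKL, 2016).

HAN and WELLNER (2021) proposed another route to the first input, for general sampling designs. POPOV (2026) showed that their assumptions are insufficient and gave a repair, and HAN (2026) gave a short elementary one. The resulting Donsker theorems take the i.i.d. Donsker property and finite-dimensional convergence as hypotheses, and they do not concern the simulated process. Like the theorem of SAEGUSA (2019), they cover general classes of functions. Our argument is confined to distribution functions, because it uses the order of the real line.

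The simplification comes from writing the limiting covariance as
$$A(s\wedge t)-b(s)^\top b(t),$$
with $A$ nondecreasing and $b$ vector-valued. The estimated covariance has the same form. Adding an independent Gaussian term of finite rank therefore turns the simulated process into a time-changed Brownian motion, and tightness follows in one line. For the estimator, we list each source in random order, so that its subsample is an initial segment of an i.i.d. sequence. A small change in the lengths of these segments removes the dependence within and between sources at once. Gaussian symmetrization of the resulting i.i.d. sum again produces a Brownian motion, whose clock tends to the same function $A$.

The individual devices are classical. The coupling of fixed-size and Bernoulli sampling is due to HÁJEK (1960); see BERTAIL et al. (2017) for a related approximation of empirical processes. The treatment of random indices follows ANSCOMBE (1952). Gaussian symmetrization is standard (LEDOUX and TALAGRAND, 1991), as is the view of a symmetrized empirical distribution function as a random walk. Comparison by adding an independent Gaussian term goes back to ANDERSON (1955). The final passage to coverage is the usual one for the bootstrap (see BERAN, 1987). Our contribution is to combine these devices so that they replace all three inputs above.

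Section 2 states the limit theorems for the estimator, and Section 3 states the coverage theorem. The theorems are numbered as in SAEGUSA (2020). Section 4 examines the continuity condition. The proofs are collected in the appendix. We do not treat the extension to conditional distributions that SAEGUSA (2020) states without proof.

## 2. Estimator and its limiting process

Fix measurable functions $\rho_j\ge0$ such that $\rho_j$ vanishes outside $\mathscr V_j$ and $\sum_j\rho_j=1$. In practice they depend only on source memberships, but the proofs do not use this. Write $E_j$ for expectation given $V\in\mathscr V_j$, and put
$$H_j(t)=E_j[\rho_j(V)I\{X\le t\}],\qquad K_j(t)=E_j[\rho_j(V)^2I\{X\le t\}].$$
Let $\hat H_j$ and $\hat K_j$ be the corresponding averages over the $n_j$ units selected from source $j$, and let $\hat\nu_j=N_j/N$. We ignore the event that some $n_j$ is zero, whose probability tends to zero.

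We have $F=\sum_j\nu_jH_j$. If $R_{ij}$ indicates that unit $i$ is selected from source $j$, the estimator of SAEGUSA (2020), modeled on HARTLEY (1962), is
$$\mathbb F_N(t)=\frac1N\sum_{i=1}^N\sum_{j=1}^J\frac{R_{ij}\rho_j(V_i)}{\pi_j}I\{X_i\le t\}=\sum_{j=1}^J\hat\nu_j\hat H_j(t).\tag{1}$$
Write $\|z\|=\sup_{t\in\mathbb R}|z(t)|$.

**Theorem 2.1.** *As $N\to\infty$, each of $\|\hat H_j-H_j\|$, $\|\hat K_j-K_j\|$ and $\|\mathbb F_N-F\|$ tends to zero in probability.*

Let $\lambda_j=\nu_j(1-p_j)/p_j$, and define $k=k_0+\sum_{j=1}^J\lambda_jk_j$, where
$$k_0(s,t)=F(s\wedge t)-F(s)F(t),\qquad k_j(s,t)=K_j(s\wedge t)-H_j(s)H_j(t).$$
Let $D(\mathbb R)$ be the space of bounded càdlàg functions with the norm $\|\cdot\|$. Weak convergence is understood as in VAN DER VAART and WELLNER (1996).

**Theorem 2.2.** *The process $\sqrt N(\mathbb F_N-F)$ converges weakly in $D(\mathbb R)$ to a centered Gaussian process $\mathbb G$ with covariance $k$. Thus $\mathbb G$ is distributed as $\mathbb G_0+\sum_{j=1}^J\sqrt{\lambda_j}\,\mathbb G_j$, where $\mathbb G_0,\dots,\mathbb G_J$ are independent centered Gaussian processes with covariances $k_0,\dots,k_J$.*

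Collecting the terms that depend on $s\wedge t$ gives the form announced in the introduction:
$$k(s,t)=A(s\wedge t)-b(s)^\top b(t),\tag{2}$$
where
$$A=F+\sum_{j=1}^J\lambda_jK_j,\qquad b=\big(F,\sqrt{\lambda_1}H_1,\dots,\sqrt{\lambda_J}H_J\big)^\top.$$

## 3. Coverage of the confidence band

Define $\hat A$ and $\hat b$ by substituting $\mathbb F_N,\hat H_j,\hat K_j,\hat\nu_j,\pi_j$ for $F,H_j,K_j,\nu_j,p_j$ in $A$ and $b$. The covariance estimator of SAEGUSA (2020) is
$$\hat k_N(s,t)=\hat A(s\wedge t)-\hat b(s)^\top\hat b(t).\tag{3}$$

One convention is needed, because (3) need not be positive semidefinite. For example, suppose that every selected unit belongs to a single source and some unselected unit belongs to two. Then, for large $t$, we have $\mathbb F_N(t)>1$ and $\hat k_N(t,t)=\mathbb F_N(t)-\mathbb F_N(t)^2<0$. Whenever (3) is not positive semidefinite, we use $\min\{\mathbb F_N,1\}$ in place of $\mathbb F_N$ in $\hat A$ and $\hat b$. SAEGUSA (2020) suggests this truncation for the estimator itself. It makes $\hat k_N$ a nonnegative combination of a time-changed Brownian bridge covariance and $J$ sample covariances. The original procedure is unchanged whenever it is defined, and the proofs also apply if one always truncates.

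Given the data, let $\hat{\mathbb G}_N$ be a centered Gaussian process with covariance $\hat k_N$. We take its paths to be right-continuous step functions that jump only at observed values of $X$. Put
$$L(q)=P(\|\mathbb G\|\le q),\qquad L_N(q)=P(\|\hat{\mathbb G}_N\|\le q\mid\text{data}).$$
The following is the assumption made by SAEGUSA (2020), after BICKEL and KRIEGER (1989).

**Condition 3.1.** *The function $L$ is continuous.*

**Theorem 3.1.** *Under Condition 3.1, $\|L_N-L\|\to_P0$. In particular, $P(\|\hat{\mathbb G}_N\|\le q)\to L(q)$ for every $q\in\mathbb R$.*

Fix $\alpha\in(0,1)$. Given the data, draw $B$ independent copies of $\|\hat{\mathbb G}_N\|$, and let $L_{N,B}$ be their empirical distribution function. Let $\hat q$ be a sample quantile of order $1-\alpha$, so that
$$L_{N,B}(\hat q-)\le1-\alpha\le L_{N,B}(\hat q).\tag{4}$$
The main theorem is the following.

**Theorem 3.2.** *Under Condition 3.1, as $N,B\to\infty$ at any relative rate,*
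$$P\Big(\mathbb F_N(x)-\hat q/\sqrt N\le F(x)\le\mathbb F_N(x)+\hat q/\sqrt N\ \text{ for all }x\in\mathbb R\Big)\to1-\alpha.$$

## 4. The continuity condition

Condition 3.1 excludes only a trivial case. Results of this kind are known for general Gaussian processes (see GAENSSLER et al., 2007), and (2) permits a quick direct verification. The preceding theorems do not depend on it.

**Proposition 4.1.** *Condition 3.1 holds if and only if $k(t,t)>0$ for some $t$. In particular, the conclusions of Theorems 3.1 and 3.2 hold whenever $X$ is not almost surely constant.*

## APPENDIX

For $\delta>0$, define the seminorm
$$\|z\|_\delta=\sup\{|z(s)-z(t)|:\ |A(s)-A(t)|<\delta\}.$$
The function $A$ and all processes below are right-continuous, so $\|\cdot\|$ and $\|\cdot\|_\delta$ can be computed over the rationals. They are therefore measurable, and their laws are determined by finite-dimensional distributions.

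Since $A$ is bounded, $\mathbb R$ is totally bounded for the semimetric $|A(s)-A(t)|$. The usual criterion for weak convergence then reads as follows (VAN DER VAART and WELLNER, 1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). Suppose that processes $Z_N$ with paths in $D(\mathbb R)$ have convergent finite-dimensional distributions and satisfy
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}E\|Z_N\|_\delta=0.\tag{5}$$
Then $Z_N$ converges weakly in the uniform norm. The limit has paths that are uniformly continuous for this semimetric, and hence lie in $D(\mathbb R)$.

Let $\mathbb W$ be a standard Brownian motion, independent of everything else. Doob's inequality gives $E\sup_{[0,x]}|\mathbb W|\le2\sqrt x$. Fix $\tau>\max\{\|A\|,p_1^{-2},\dots,p_J^{-2}\}$, and put
$$\omega(u)=E\sup\{|\mathbb W(x)-\mathbb W(y)|:\ x,y\in[0,\tau],\ |x-y|\le u\}.$$
The function $\omega$ is bounded and nondecreasing. By path continuity and dominated convergence, $\omega(u)\to0$ as $u\downarrow0$. For any nonrandom right-continuous $A':\mathbb R\to[0,\tau]$, the triangle inequality gives
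$$E\|\mathbb W\circ A'\|_\delta\le\omega(\delta+2\|A'-A\|).\tag{6}$$

**Lemma A.1.** *Let $(w_i,Y_i)$, $i\ge1$, be i.i.d. pairs of real random variables with $|w_i|\le c$. Put*
$$f_i(t)=w_iI\{Y_i\le t\},\qquad S_m=\sum_{i\le m}(f_i-Ef_i),\qquad A_m=\frac1m\sum_{i\le m}f_i^2.$$

*(a) If $\|\cdot\|_*$ is either $\|\cdot\|$ or $\|\cdot\|_\delta$, then $E\|S_m\|_*\le3\sqrt m\,E\|\mathbb W\circ A_m\|_*$. In particular, $E\|S_m\|\le6c\sqrt m$.*

*(b) Let $m_N$ and $m_N'$ be random indices, depending on the sequence in any way, such that $m_N/N$ and $m_N'/N$ tend in probability to the same constant $a>0$. Then*
$$\|S_{m_N}\|=O_P(\sqrt N),\qquad\|S_{m_N}-S_{m_N'}\|=o_P(\sqrt N).$$
*The sequence may change with $N$, provided $c$ does not.*

*Proof.* (a) Let $(f_i')$ be an independent copy of $(f_i)$, and let $\xi_i$ be i.i.d. standard normal variables independent of both. The differences $f_i-f_i'$ are independent and symmetric. Apply Jensen's inequality, first in the $f_i'$ and then in the $|\xi_i|$, and use $E|\xi_1|>2/3$:
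$$E\|S_m\|_*\le E\Big\|\sum_{i\le m}\operatorname{sgn}(\xi_i)(f_i-f_i')\Big\|_*\le\frac{1}{E|\xi_1|}E\Big\|\sum_{i\le m}\xi_i(f_i-f_i')\Big\|_*\le3E\Big\|\sum_{i\le m}\xi_if_i\Big\|_*.$$
Given the $f_i$, the last sum is a centered Gaussian process with covariance $mA_m(s\wedge t)$. It is therefore distributed as $\sqrt m\,\mathbb W\circ A_m$. The second bound follows from $A_m\le c^2$.

(b) For fixed $r$, the sequence $\|S_{r+l}-S_r\|$, $l\ge0$, is a submartingale. Doob's inequality and (a) give
$$P\Big(\max_{l\le m}\|S_{r+l}-S_r\|>\eta\sqrt N\Big)\le\frac{6c}{\eta}\sqrt{\frac mN},\qquad\eta>0.$$
The first claim follows with $r=0$ and $m=\lfloor2aN\rfloor$. For the second, take $0<\varepsilon<a$, $r=\lceil(a-\varepsilon)N\rceil$ and $m=\lfloor2\varepsilon N\rfloor$. Both random indices lie in $[r,r+m]$ with probability tending to one, so
$$\limsup_{N\to\infty}P\big(\|S_{m_N}-S_{m_N'}\|>2\eta\sqrt N\big)\le6c\sqrt{2\varepsilon}/\eta.$$
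Let $\varepsilon\downarrow0$. □

*Proof of Theorem 2.1.* Take i.i.d. uniform variables $U_{ij}$ on $(0,1)$, independent of the first-stage sample and the subsample sizes. List the units of source $j$ in increasing order of $U_{ij}$ and select the first $n_j$. This realizes the sampling scheme jointly for all sources.

Fix $j$. Given $(I_{ij},U_{ij})_{i\le N}$, the listed pairs $(X,V)$ are i.i.d. with the law of $(X,V)$ given $V\in\mathscr V_j$. Appending fresh draws from this law therefore makes the list an infinite i.i.d. sequence. Let $S^{(j)}_m$ be its partial sums as in Lemma A.1, with $Y=X$ and weights $\rho_j(V)$. Then
$$\hat H_j-H_j=S^{(j)}_{n_j}/n_j.\tag{7}$$
Since $\hat\nu_j\to_P\nu_j$, we have $n_j/N\to_P\nu_jp_j>0$, and Lemma A.1(b) gives $\|\hat H_j-H_j\|\to_P0$. The weights $\rho_j(V)^2$ give the claim for $\hat K_j$, and (1) gives the claim for $\mathbb F_N$. □

*Proof of Theorem 2.2.* Keep the preceding construction. By (1) and (7),
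$$N\mathbb F_N=\sum_j\big(N_jH_j+S^{(j)}_{n_j}/\pi_j\big).$$
The units of source $j$ with $U_{ij}\le p_j$ also form an initial segment of its list. Their number $M_j$ satisfies $M_j/N\to_P\nu_jp_j$. By Lemma A.1(b), replacing $S^{(j)}_{n_j}/\pi_j$ with $S^{(j)}_{M_j}/p_j$ causes a uniform error $o_P(\sqrt N)$. This is done for one source at a time, so dependence between the lists plays no role.

Put $e_{ij}=I_{ij}(I\{U_{ij}\le p_j\}/p_j-1)$. Then
$$S^{(j)}_{M_j}(t)/p_j=\sum_{i=1}^N(I_{ij}+e_{ij})\big(\rho_j(V_i)I\{X_i\le t\}-H_j(t)\big).$$
Summing over $j$ and using $\sum_jI_{ij}\rho_j(V_i)=1$, we obtain $\|\sqrt N(\mathbb F_N-F)-Z_N\|\to_P0$, where
$$Z_N(t)=\frac1{\sqrt N}\sum_{i=1}^N\Big[I\{X_i\le t\}-F(t)+\sum_je_{ij}\big(\rho_j(V_i)I\{X_i\le t\}-H_j(t)\big)\Big].$$
The $N$ summands are bounded and i.i.d. Given $(X_i,V_i)$, the variables $e_{i1},\dots,e_{iJ}$ are independent and centered, with variances $I_{ij}(1-p_j)/p_j$. Each summand thus has mean zero and covariance $k_0+\sum_j\lambda_jk_j=k$. The multivariate central limit theorem gives the required finite-dimensional limits.

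It remains to check (5). The weights
$$w_i=1+\sum_je_{ij}\rho_j(V_i)=\sum_j\rho_j(V_i)I\{U_{ij}\le p_j\}/p_j$$
satisfy $w_i^2\le\tau$, and the same conditional moments give
$$E[w_iI\{X_i\le t\}]=F(t),\qquad E[w_i^2I\{X_i\le t\}]=A(t).$$
Form $S_N$ and $A_N$ from the pairs $(w_i,X_i)$ as in Lemma A.1. Part (a), applied with weights $w_i^2$, shows that $\|A_N-A\|\to_P0$. Moreover,
$$Z_N=\frac{S_N}{\sqrt N}-\sum_j\zeta_jH_j,\qquad\text{where }\ \zeta_j=\frac1{\sqrt N}\sum_ie_{ij}\ \text{ and }\ E\zeta_j^2=\lambda_j.$$
The increments of $\nu_jH_j$ are bounded by those of $F$, and hence by those of $A$. Thus $\|H_j\|_\delta\le\delta/\nu_j$. With $C=\sum_j\sqrt{\lambda_j}/\nu_j$, Lemma A.1(a) and (6) yield
$$\limsup_{N\to\infty}E\|Z_N\|_\delta\le\limsup_{N\to\infty}3E\,\omega(\delta+2\|A_N-A\|)+C\delta\le3\omega(2\delta)+C\delta.$$
This proves (5). □

*Proof of Theorem 3.1.* By Theorem 2.1, $(\hat A,\hat b)\to(A,b)$ uniformly in probability. Truncation does not affect this, since it cannot increase the distance from $\mathbb F_N$ to $F$. Every subsequence has a further subsequence along which this convergence is almost sure. After conditioning on the data, it therefore suffices to treat a nonrandom sequence $(\hat A,\hat b)$ that converges uniformly to $(A,b)$.

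Since $\hat k_N\to k$, the finite-dimensional distributions of $\hat{\mathbb G}_N$ converge to those of $\mathbb G$. Let $\xi$ be a standard normal vector in $\mathbb R^{J+1}$, independent of $\hat{\mathbb G}_N$. By (3), the centered Gaussian process $\hat{\mathbb G}_N+\xi^\top\hat b$ has covariance $\hat A(s\wedge t)$, so it is distributed as $\mathbb W\circ\hat A$. For large $N$ we have $\hat A\le\tau$, and Jensen's inequality and (6) give
$$E\|\hat{\mathbb G}_N\|_\delta\le E\|\hat{\mathbb G}_N+\xi^\top\hat b\|_\delta=E\|\mathbb W\circ\hat A\|_\delta\le\omega(\delta+2\|\hat A-A\|).$$
Hence (5) holds, and $\|\hat{\mathbb G}_N\|$ converges in distribution to $\|\mathbb G\|$. Because $L$ is continuous, the distribution functions converge uniformly. The unconditional statement follows by bounded convergence. □

*Proof of Theorem 3.2.* Lemma A.1(a), applied given the data with unit weights, shows that $E\|L_{N,B}-L_N\|\le6/\sqrt B$. By (4), the continuity of $L$, and Theorem 3.1,
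$$|L(\hat q)-(1-\alpha)|\le\|L_{N,B}-L\|\to_P0.$$
Let $T_N=\sqrt N\|\mathbb F_N-F\|$. By Theorem 2.2, $L(T_N)$ converges in distribution to $L(\|\mathbb G\|)$, which is uniform on $(0,1)$. The band contains $F$ exactly when $T_N\le\hat q$, and monotonicity of $L$ gives
$$P\{L(T_N)<L(\hat q)\}\le P(T_N\le\hat q)\le P\{L(T_N)\le L(\hat q)\}.$$
Both bounds tend to $1-\alpha$ by Slutsky's lemma. □

*Proof of Proposition 4.1.* If $k(t,t)=0$ for all $t$, then $\|\mathbb G\|=0$ almost surely and $L$ jumps at zero. Otherwise some $\mathbb G(t)$ is a nondegenerate normal variable, so $L(0)=0$ and $L$ is continuous on $(-\infty,0]$.

For positive arguments we use two facts about a centered Gaussian measure $\gamma$ on $\mathbb R^m$ and the cube $Q=[-1,1]^m$. First, $\gamma(qQ+x)\le\gamma(qQ)$ for all $x\in\mathbb R^m$ and $q>0$ (ANDERSON, 1955). Second, $q\mapsto\gamma(qQ)$ is log-concave on $(0,\infty)$ (PRÉKOPA, 1971). Apply them to $\mathbb G$ on finite sets that increase to the rationals.

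By (2), $\mathbb G+\xi^\top b$ is distributed as $\mathbb W\circ A$ when $\xi$ is an independent standard normal vector. The first fact therefore gives
$$L(q)\ge P(\|\mathbb W\circ A\|\le q)\ge P\Big(\sup_{[0,\tau]}|\mathbb W|\le q\Big)>0,\qquad q>0.$$
By the second fact, the finite function $\log L$ is concave on $(0,\infty)$, and hence continuous there.

Finally, $k(t,t)\ge F(t)\{1-F(t)\}$, which is positive for some $t$ unless $X$ is almost surely constant. □
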